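# Sharp uniform convergence against smoothed adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate of the uniform law of large numbers is governed by the VC dimension for i.i.d. data and by the Littlestone dimension for adversarial data. We determine the rate for the smoothed adversaries in between. For every binary class and every horizon, one dimension gives both this rate and the minimax regret of smoothed online classification. The bounds match up to absolute constants, apart from a factor $\log^2(1/\sigma)$ in the scale $\sigma$ at which the dimension is evaluated. We also give necessary and sufficient conditions for sequential uniform convergence under a fixed dominating measure and for data-dependent classes, answering two questions of So (2023).

## 1 Introduction

A weather service wants to show that its forecasts are sound. On each day $t=1,2,\ldots$

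- it issues a distribution $\mu_t$ on a space $\mathcal X$ of conditions, which may depend on the past;
- the day's conditions $X_t$ are drawn from $\mu_t$.

After $n$ days, an auditor searches a class $\mathcal F$ of events $f:\mathcal X\to\{0,1\}$ for the largest discrepancy,

$$\Delta_n:=\sup_{f\in\mathcal F}\Big|\sum_{t=1}^n\big(f(X_t)-\mu_t f\big)\Big|.$$

The forecasts are exactly right, so whatever the auditor finds is noise. Discrepancies of this kind are also the obstacle to analyzing nearest neighbor rules on adaptively sampled noisy data.

> **Question.** For a given class, how does $\Delta_n$ depend on the precision with which an adversary can steer the process?

### 1.1 A negative example: binary search on noise

Let $\mathcal F$ be the rational thresholds $\mathbb 1\{x\le\theta\}$. The adversary keeps an interval and draws $X_t$ uniformly from its two trisection points. If the left point is drawn, it keeps the middle third; otherwise it keeps the right third. A threshold in the final interval gains $1/2$ at each left draw and $0$ at each right draw. So $\mathbb E\Delta_n\ge n/4$, although the VC dimension is one.

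So (2023), presenting the work of Dasgupta and So (2023), uses such a search to motivate two open questions.

1. When does uniform convergence hold for classes that adapt to the data?
2. When does it hold for smoothed processes? Is it enough that the class be well approximated by one of finite Littlestone dimension?

### 1.2 Smoothed adversaries

Throughout, $\mathcal F$ is a countable class of at least three measurable functions, and singletons are measurable. The process is adapted to a filtration $(\mathcal G_t)$, and $\mu_t$ is the law of $X_t$ given $\mathcal G_{t-1}$. The letters $c,C$ denote positive absolute constants.

Let $\nu$ be a probability measure. The process is *$\nu$-dominated*, with nondecreasing modulus $\delta:(0,1]\to(0,1]$, if $\nu(A)<\delta(\varepsilon)$ always implies $\mu_t(A)\le\varepsilon$. It is *$\sigma$-smooth* if always $\mu_t\le\nu/\sigma$, which gives the modulus $\delta(\varepsilon)=\sigma\varepsilon$.

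Let $\mathrm{dev}_n(\mathcal F,\sigma)$ be the supremum of $\mathbb E\Delta_n$ over all $\nu$ and all $\sigma$-smooth processes.

In smoothed online classification, a learner who knows $\nu$, $\sigma$ and $n$ sees $X_t$ and announces a probability $\hat y_t$ of predicting $1$. The adversary then picks any label $y_t\in\{0,1\}$. The minimax regret is

$$\mathrm{reg}_n(\mathcal F,\sigma):=\sup_\nu\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\Big[\sum_{t=1}^n|\hat y_t-y_t|-\min_{f\in\mathcal F}\sum_{t=1}^n|f(X_t)-y_t|\Big].$$

### 1.3 Main results

Littlestone's recursion asks for one point at which a class splits into two rich subclasses. We ask for a set of such points of mass $\delta$. Write $V_{x,y}=\{f\in V:f(x)=y\}$.

**Definition 1 (Smoothed Littlestone dimension).** Fix $\nu$ and $\delta\in(0,1]$. A class $V$ has *rank at least $0$* if it is nonempty. It has *rank at least $d+1$* if the set

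$$S_d(V):=\{x: V_{x,0}\text{ and }V_{x,1}\text{ both have rank at least }d\}$$

has $\nu$-mass at least $\delta$. Let $\mathrm{rk}_{\nu,\delta}(V)$ be the supremum of its ranks, with value $-1$ for the empty class. Set

$$\mathrm{sdim}_\delta(\mathcal F):=\sup_\nu\ \mathrm{rk}_{\nu,\delta}(\mathcal F).$$

**Theorem 2 (Rate of convergence and regret).** *Let $n\ge1$ and $\sigma\le1/2$. Put $b=\log_2(1/\sigma)$, $\sigma_-=\sigma/b^2$ and $\sigma_+=\min\{\sigma b^2,1/2\}$. Both $R=\mathrm{dev}_n(\mathcal F,\sigma)$ and $R=\mathrm{reg}_n(\mathcal F,\sigma)$ satisfy*

$$c\,\min\Big\{n,\sqrt{n\,\mathrm{sdim}_{\sigma_+}(\mathcal F)}\Big\}\ \le\ R\ \le\ C\,\min\Big\{n,\sqrt{n\,\mathrm{sdim}_{\sigma_-}(\mathcal F)}\Big\}.$$

The adversary has $b$ bits of precision, and the dimension is evaluated within $2\log_2b$ bits of that. This difference rarely matters.

**Corollary 3.** *For every $\mathcal F$ and integer $B\ge2$, all but at most $C\log^2B$ of the values $\sigma=2^{-1},\ldots,2^{-B}$ satisfy, for all $n$ and with absolute constants,*

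$$\mathrm{dev}_n(\mathcal F,\sigma)\asymp\mathrm{reg}_n(\mathcal F,\sigma)\asymp\min\Big\{n,\sqrt{n\,\mathrm{sdim}_\sigma(\mathcal F)}\Big\}.$$

Let $v$ be the VC dimension. By Lemma 6 below, Theorem 2 gives the i.i.d. rate $\sqrt{vn}$ at $\sigma=1/2$ and the worst-case rate $\sqrt{\mathrm{Ldim}(\mathcal F)\,n}$ as $\sigma\to0$. It always gives $O(\sqrt{vn\log(1/\sigma)})$, with no factor of $\log n$.

We turn to the two open questions. A family of processes has *sequential uniform convergence* if, for every $\gamma>0$, the probability that $\Delta_n>\gamma n$ for some $n>N$ tends to zero as $N\to\infty$, uniformly over the family.

**Theorem 4 (A fixed base measure).** *For every $\nu$, the following are equivalent:*

1. *$\mathcal F$ is a Glivenko–Cantelli class for i.i.d. samples from $\nu$;*
2. *$\mathrm{rk}_{\nu,\delta}(\mathcal F)<\infty$ for all $\delta>0$;*
3. *for every modulus, the $\nu$-dominated processes have sequential uniform convergence.*

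Approximation by Littlestone classes does not imply these conditions. It can also give the wrong rate (Section 5).

**Theorem 5 (Adaptive classes).** *Let $\mathcal X$ be countable, and let the class audited at time $n$ be an arbitrary function of $X_1,\ldots,X_n$. The family of all processes has sequential uniform convergence if and only if the branching dimension $d_n$ of Definition 14 is $o(n)$.*

### 1.4 Related works

The sharp i.i.d. rate is classical (Vapnik and Chervonenkis, 1971; Talagrand, 1994). Rakhlin et al. (2015) characterize sequential uniform convergence for a fixed class. Alon et al. (2021) obtain the sharp worst-case bound $\sqrt{\mathrm{Ldim}\cdot n}$.

Smoothed adversaries were studied by Rakhlin et al. (2011) and Haghtalab et al. (2020). Haghtalab et al. (2022) bound the regret by roughly $\sqrt{vn\log(n/\sigma)}$, with a lower bound for a particular class; see also Block et al. (2022). Such bounds do not say where a given class lies between its VC and Littlestone dimensions. The gap is large when $\sigma$ is exponentially small, as it is for perturbations in high dimension.

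The closest work is Blanchard and Kpotufe (2025). They use a recursion of the kind in Definition 1, for general families of distributions, to decide whether sublinear regret is possible. We claim no novelty for the recursion itself. Our contribution is that its supremum over $\nu$ determines the rate.

Blanchard et al. (2026) characterize the families of distributions under which all VC classes are learnable. Voitovych et al. (2026) treat learners that do not know $\nu$. Aberlé et al. (2026) interpolate between the VC and Littlestone dimensions differently, by limiting the number of adaptive epochs. For nearest neighbor rules under domination, see Dasgupta and So (2024) and Bhattacharjee et al. (2025).

## 2 Preliminaries

By induction, rank is monotone in the class and nonincreasing in $\delta$, and rank at least $d+1$ implies rank at least $d$. The rank of the subclass cut out by finitely many labeled points is measurable in those points, by countability of $\mathcal F$ and Fubini's theorem.

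### 2.1 Between VC and Littlestone

**Lemma 6.** *(a) If $\mathrm{rk}_{\nu,\delta}(\mathcal F)\ge d\ge1$ and $m\ge4d/\delta$, then with probability at least $1/2$ the class $\mathcal F$ induces at least $2^{d-1}$ labelings of $m$ i.i.d. points from $\nu$.*

*(b) For $\delta\le1/2$,*

$$v/2\le\mathrm{sdim}_\delta\le Cv\log(2/\delta),\qquad \min\{\mathrm{Ldim},\lfloor\log_2(1/\delta)\rfloor\}\le\mathrm{sdim}_\delta\le\mathrm{Ldim}.$$

*Proof.* (a) Fix $y\in\{0,1\}^d$ and scan the sample in order, starting with $V=\mathcal F$. At stage $i$, wait for a point $x\in S_{d-i}(V)$ and replace $V$ by $V_{x,y_i}$. The expected total wait is at most $d/\delta$, so the scan fails with probability at most $1/4$. Hence, with probability at least $1/2$, at least half of the strings $y$ succeed. Two successful strings give opposite labels to the same point at the first stage where they differ.

(b) For $d>v$, part (a) and Sauer's lemma give $2^{d-1}\le(5ed/(\delta v))^v$, so $d\le Cv\log(2/\delta)$. Under the uniform measure on a shattered set, the recursion continues while half of the points are unlabeled, which gives $v/2$. Rank $d$ yields a Littlestone tree of depth $d$. Conversely, the uniform measure on the nodes of such a tree gives each node mass at least $2^{-d}$. ∎

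### 2.2 Predictors and ghost samples

Let $V$ have finite rank $r\ge0$. Its *uncertain set* $U(V):=S_r(V)$ has mass less than $\delta$. Let $g_V(x)$ be the label $y$ for which $V_{x,y}$ has larger rank, with ties going to $0$. Then

$$x\notin U(V)\ \Longrightarrow\ \mathrm{rk}\big(V_{x,1-g_V(x)}\big)<\mathrm{rk}(V).\tag{1}$$

For the empty class, put $U=\varnothing$ and $g=0$.

Given $\mathcal G_n$, draw independent *ghost points* $X'_t\sim\mu_t$. Given the past, including earlier ghosts, $X_t$ and $X_t'$ are i.i.d. from $\mu_t$. Let $\Delta_n'=\sup_f|\sum_t(f(X_t)-f(X'_t))|$. Chebyshev's inequality, applied conditionally on $\mathcal G_n$, gives

$$\Pr(\Delta_n>\gamma n)\le2\Pr(\Delta_n'>\gamma n/2)\qquad\text{for }n\ge2/\gamma^2.\tag{2}$$

This remains true when the class depends on $X_1,\ldots,X_n$.

## 3 The upper bound: chaining lazy experts

The upper bound holds for each base measure and each dominated adversary.

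**Theorem 7.** *Let the process be $\nu$-dominated with modulus $\delta(\cdot)$. Put*

$$\varepsilon_j=4^{-j},\qquad\kappa_j=4j\max\{1,\mathrm{rk}_{\nu,\delta(\varepsilon_j)}(\mathcal F)\},\qquad \Phi_n=\sum_{j\ge1}\min\big\{\varepsilon_jn,\sqrt{\varepsilon_jn\kappa_j}\big\}.$$

*There is a learner with expected regret at most $16\Phi_n$. Moreover, $\mathbb E\Delta_n\le64\Phi_n+\sqrt n$.*

We use the experts of Ben-David et al. (2009), with randomized updates in the spirit of the fractional covers of Alon et al. (2021). The chaining follows ideas of Audibert and Bousquet (2007) and Gaillard and Gerchinovitz (2015). Recall that

$$\mathbb E_Qh\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^h.\tag{3}$$

**Lemma 8 (Lazy experts).** *Let $\varepsilon\le1$ and $d=\max\{1,\mathrm{rk}_{\nu,\delta(\varepsilon)}(\mathcal F)\}$, and suppose $d(2+\ln(1/\varepsilon))\le\kappa\le\varepsilon n$. There are finitely many experts, whose predictions $g_t\in\{0,1\}$ depend only on $X_1,\ldots,X_t$, a prior $P$ on them, and a random variable $W>0$ with $\mathbb EW\le1$, with the following property. For every $f\in\mathcal F$ and every realization of the process, some distribution $Q$ on the experts has*

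$$\mathrm{KL}(Q\|P)\le\kappa,\qquad\mathbb E_Q\sum_{t=1}^n|g_t-f(X_t)|\le4\varepsilon n+\ln W.$$

*Proof.* Index the experts by $\omega\in\{0,1\}^n$. Each starts with $V=\mathcal F$ and predicts $g_t=g_V(X_t)$. If $\omega_t=1$, it then replaces $V$ by $V_{X_t,1-g_t}$. Put $p=d/(\varepsilon n)\le1/2$. Under $P$, the $\omega_t$ are i.i.d. Bernoulli$(\varepsilon p)$.

Call round $t$ a *clear mistake* if $g_t\ne f(X_t)$ and $X_t\notin U(V)$. Under $Q$, generate $\omega$ in order: set $\omega_t=1$ with probability $p$ at a clear mistake, and $\omega_t=0$ in other rounds. Then $f$ stays in $V$, so by (1) there are at most $d$ updates. The expected number of clear mistakes is therefore at most $d/p=\varepsilon n$. On the support of $Q$,

$$\frac{Q(\omega)}{P(\omega)}\le\frac{p^{|\omega|}}{(\varepsilon p)^{|\omega|}(1-\varepsilon p)^n}\le\varepsilon^{-d}e^{2d}\le e^\kappa.$$

Let $H(\omega)$ count the rounds with $X_t\in U(V)$. For fixed $\omega$, each such event has conditional probability at most $\varepsilon$, so $\mathbb Ee^{H(\omega)}\le e^{2\varepsilon n}$. Set $W=\mathbb E_Pe^{H-2\varepsilon n}$. By (3), $\mathbb E_QH\le3\varepsilon n+\ln W$. Every mistake is clear or is counted by $H$. ∎

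**Lemma 9 (Cesa-Bianchi et al., 2007).** *Let finitely many experts predict $h_t\in[-1,1]$, and let $s_t\in[-1,1]$ and $0<\lambda\le1/2$. Let $\hat h_t$ be the average of $h_t$ under weights proportional to $P(h)\prod_{i<t}(1-\lambda s_ih_i)$. For every $Q$,*

$$\sum_ts_t\hat h_t\le\mathbb E_Q\sum_ts_th_t+\lambda\,\mathbb E_Q\sum_th_t^2+\mathrm{KL}(Q\|P)/\lambda.$$

*Proof.* The final total weight is $\prod_t(1-\lambda s_t\hat h_t)\le\exp(-\lambda\sum_ts_t\hat h_t)$. Bound its logarithm from below by (3) and $\ln(1-z)\ge-z-z^2$ for $|z|\le1/2$. ∎

**Proof of Theorem 7.** Let $J$ be the largest $j$ with $\kappa_j\le\varepsilon_jn$, or $0$ if there is none. For $1\le j\le J$, Lemma 8 gives experts $g^{(j)}$ and $P_j,Q_j,W_j$. At level $0$ take the single expert $g^{(0)}=0$ and $W_0=1$.

For $1\le j\le J$, apply Lemma 9 to the differences $h=g^{(j)}-g^{(j-1)}$, with prior $P_j\otimes P_{j-1}$ and $\lambda_j=\frac14\sqrt{\kappa_j/(\varepsilon_jn)}$. Let $u_t$ be the sum of the $J$ resulting predictions. It depends only on $X_1,\ldots,X_t$ and $s_1,\ldots,s_{t-1}$.

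Fix $f$. The distribution $Q_j\otimes Q_{j-1}$ has divergence at most $2\kappa_j$. Under it, $\sum_th_t^2$ has mean at most $20\varepsilon_jn+\ln(W_jW_{j-1})$. Summing Lemma 9 over $j$ and telescoping,

$$\sum_ts_t\big(u_t-f(X_t)\big)\le\sum_{j=1}^J\Big(13\sqrt{\varepsilon_jn\kappa_j}+\lambda_j\ln(W_jW_{j-1})\Big)+4\varepsilon_Jn+\ln W_J.$$

The right side does not depend on $f$, and $\mathbb E\ln W_j\le0$. Also $4\varepsilon_Jn=16\varepsilon_{J+1}n$ and $\kappa_{J+1}>\varepsilon_{J+1}n$. So, however the $s_t$ are chosen,

$$\mathbb E\sup_f\sum_ts_t\big(u_t-f(X_t)\big)\le16\Phi_n.\tag{4}$$

*Regret.* Let $\hat y_t$ be $u_t$ clipped to $[0,1]$, and take $s_t=\mathrm{sign}(u_t-y_t)$. By convexity, $|\hat y_t-y_t|-|f(X_t)-y_t|\le s_t(u_t-f(X_t))$. Now apply (4).

*Deviation.* Draw ghosts and independent fair signs $s_t$. Let $(Z_t,Z_t')$ be $(X_t,X'_t)$, swapped when $s_t=-1$. Then

$$f(X_t)-f(X'_t)=s_t\big(f(Z_t)-f(Z'_t)\big).$$

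Both $Z$ and $Z'$ are dominated with the same modulus, and $s_t$ is fair given the past and $(Z_t,Z'_t)$. Apply (4) to each process, with signs $\pm s_t$. The terms $s_tu_t$ have mean zero. Writing $M_f=\sum_t(f(X_t)-\mu_tf)$, Jensen's inequality bounds both $\mathbb E\sup_fM_f$ and $\mathbb E\sup_f(-M_f)$ by $32\Phi_n$. Finally, for any fixed $f_0\in\mathcal F$,

$$\Delta_n\le\sup_fM_f+\sup_f(-M_f)+|M_{f_0}|,$$

and $\mathbb E|M_{f_0}|\le\sqrt n$. ∎

**Proof of the upper bound in Theorem 2.** Clearly $R\le n$. Suppose $L=\mathrm{sdim}_{\sigma_-}(\mathcal F)$ is finite. By Lemma 6, $1\le v\le2L$. If $2^j\le b$, then $\sigma\varepsilon_j\ge\sigma_-$, so $\kappa_j\le4jL$. If $2^j>b$, Lemma 6 gives $\kappa_j\le Cjv(b+j)\le C'j2^jL$. Hence $\Phi_n\le C''\sqrt{nL}\sum_j\sqrt{j2^{-j}}$, and the series converges. ∎

## 4 The lower bound: binary search in parallel

**Theorem 10.** *There is an absolute $c_0>0$ with the following property. For every integer $1\le d\le\min\{\mathrm{sdim}_{\sigma_+}(\mathcal F),c_0n\}$, there are a $\sigma$-smooth process $X_t$ and adapted signs $s_t$, each fair given the past and $X_t$, such that*

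$$\mathbb E\sup_f\sum_{t=1}^ns_tf(X_t)\ge c\sqrt{nd}-\sqrt n.$$

A worst-case adversary repeats one node of a Littlestone tree $n/d$ times and follows the majority sign. A smooth adversary may have to query many points at once, before it knows which ones the tree will need. We store unused answers until they are needed, and show that few are left over.

### 4.1 Organizing the queries into batches

Put $\delta=\sigma_+$ and choose $\nu$ with $\mathrm{rk}_{\nu,\delta}(\mathcal F)\ge d$. Let $\eta=1/50$, let $J$ be the least integer with $(1+\eta)^J\ge1+4/(\eta\delta)$, and put $m_j=\eta d(1+\eta)^j$. Since $\delta\ge\sigma$ and $\sigma b^2\le3\delta$, there is an absolute $C_1$ with

$$(J+1)^2\sigma\le C_1\delta.\tag{5}$$

First fix points $z_1,\ldots,z_m$, with $m\ge m_J$, that have the following property. Whenever labeling $k<d$ of them leaves a class $V$ of rank at least $d-k$,

$$\big|\{i:z_i\in S_{d-k-1}(V)\}\big|\ge\delta m/2.\tag{6}$$

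A large i.i.d. sample from $\nu$ works with positive probability. Indeed, there are at most $d(2m)^d$ labeled index sequences. Each determines a set of mass at least $\delta$ that is independent of the other points, so Hoeffding's inequality and a union bound apply.

Form *cells* $(i,j)$, with *column* $1\le i\le m$ and *level* $0\le j\le J$. A cell at level $j$ has *weight* $m_j/m$. Independently, each cell is *marked* with probability equal to its weight, and receives a fair label in $\{0,1\}$.

Every cell starts *closed*, and may later become *open* and then *inspected*. A column is *full* if it has no closed cell. Start with $V=\mathcal F$ and $k=0$. While $k<d$, let $O$ be the set of columns in (6) and do the following.

- **Inspect.** If a column in $O$ has an open cell, inspect the first such cell $(i,j)$. If it is marked and has label $y$, *use* it: replace $V$ by $V_{z_i,y}$ and increase $k$ by one.
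- **Open.** Otherwise, stop if at least $\delta m/4$ columns are full. If fewer are, group the non-full columns of $O$ by the level of their lowest closed cell, and open those cells in a largest group. The marked cells among them form a *batch*.

The rank of $V$ stays at least $d-k$, so (6) always applies. The *length* $\ell$ of a nonempty batch is its size plus the total weight opened in that step. A nonempty batch at level $j$ has

$$\ell\ge\max\Big\{1,\frac{\delta m_j}{4(J+1)}\Big\}.\tag{7}$$

**Lemma 11 (Few answers are wasted).** *With probability at least $1/2$, all of the following hold:*

1. *exactly $d$ cells are used;*
2. *at most $d/10$ cells belong to batches but are not used;*
3. *the lengths of the nonempty batches sum to at most $3d/\eta$;*
4. *$Z:=\sum_{(i,j)\text{ marked}}1/m_j\le(J+1)/\eta$.*

*Proof.* Let $I$ be the total weight inspected. Every decision depends only on cells already inspected. So each inspected cell is marked with conditional probability equal to its weight, and $\mathbb EI=\mathbb Ek\le d$.

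A cell is opened only after all cells below it have been inspected. Thus each column has at most one open cell. Since

$$m_j=m_0+\eta\sum_{j'<j}m_{j'},$$

the total open weight is at most $\eta d+\eta I$. The marks of uninspected cells are independent of the run. So the expected number of unused batch cells is at most $2\eta d$, and item 2 fails with probability at most $20\eta$.

If the procedure stops early, then

$$I\ge\frac\delta4\sum_{j<J}m_j=\frac{\delta d}4\big((1+\eta)^J-1\big)\ge\frac d\eta.$$

So item 1 fails with probability at most $\eta$.

The expected sum of the lengths is at most $2(d+2\eta d)\le3d$, and $\mathbb EZ=J+1$. Items 3 and 4 therefore each fail with probability at most $\eta$. The total is $23\eta<1/2$. ∎

### 4.2 Turning batches into a smooth process

**Proof of Theorem 10.** Fix a marking for which the event $E$ of Lemma 11 has probability at least $1/2$ over the labels. Pick any point $x_0$, write $\mathbf e_x$ for the point mass at $x$, and set

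$$\nu'=\frac12\mathbf e_{x_0}+\frac1{2Z}\sum_{(i,j)\text{ marked}}\frac{\mathbf e_{z_i}}{m_j}.$$

Let $\alpha=\min\{1,\eta/(8C_1)\}$, $c_0=\alpha\eta/6$ and $N=c_0n/d\ge1$.

The adversary runs the procedure and generates the labels as follows. On a nonempty batch of length $\ell$ it spends $\lceil N\ell/\alpha\rceil$ rounds. In each round it selects at most one cell of the batch, each with probability $\alpha/\ell$, and plays that cell's point. If no cell is selected, the round is *idle* and it plays $x_0$. All rounds after the procedure ends are idle. Every round receives a fresh fair sign.

Let $T_a$ be the sum of the signs in the rounds that select cell $a$. Give $a$ the label $1$ if $T_a>0$ and $0$ if $T_a<0$, breaking ties by a fair coin. Given the past, the labels of a batch are independent and fair. They are also independent of the magnitudes $|T_a|$ and of the idle signs. Hence $\Pr(E)\ge1/2$. On $E$, the batches take at most $(2N/\alpha)(3d/\eta)=n$ rounds.

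*Smoothness.* By (7), (5) and item 4, a cell at level $j$ is selected with probability at most

$$\frac{4\alpha(J+1)}{\delta m_j}\le\frac1\sigma\cdot\frac1{2Zm_j}.$$

An idle round has probability at most $1\le1/(2\sigma)$. So the process is $\sigma$-smooth with respect to $\nu'$.

*Gain.* Each $T_a$ is a sum of i.i.d. symmetric $\{-1,0,1\}$-valued variables, with variance $M\in[N,2N]$ and fourth moment at most $M+3M^2\le4M^2$. By Hölder's inequality,

$$\sqrt N/2\le\mathbb E|T_a|\le\sqrt{2N}.$$

These bounds also hold given all the labels, because later batches depend on earlier ones only through their labels.

On $E$, choose $\hat f$ in the final class $V$. In the sum $\sum_ts_t(\hat f(X_t)-\frac12)$, a used cell contributes $|T_a|/2$ and an unused cell contributes at least $-|T_a|/2$. Idle rounds contribute zero in conditional expectation. Given labels in $E$, the sum therefore has mean at least

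$$\frac12\Big(\frac{d\sqrt N}2-\frac{d\sqrt{2N}}{10}\Big)\ge\frac{d\sqrt N}6.$$

Off $E$, choose a fixed $f_0$, for which $\mathbb E|\sum_ts_t(f_0(X_t)-\frac12)|\le\sqrt n/2$. Since $\mathbb E\sum_ts_t=0$,

$$\mathbb E\sup_f\sum_ts_tf(X_t)\ge\frac{d\sqrt N}{12}-\frac{\sqrt n}2=\frac{\sqrt{c_0nd}}{12}-\frac{\sqrt n}2.\qquad∎$$

**Proof of the lower bound in Theorem 2.** Some member of $\mathcal F$ is nonconstant, and two members disagree at some point. So i.i.d. processes on one or two points give $R\ge c\sqrt n$. This settles $n<1/c_0$. Otherwise take $d=\min\{\mathrm{sdim}_{\sigma_+}(\mathcal F),\lfloor c_0n\rfloor\}$, and let $\rho$ be the expectation in Theorem 10.

Under the labels $y_t=(1+s_t)/2$, every learner has expected loss $n/2$, and $|f(X_t)-y_t|=y_t-s_tf(X_t)$. Hence $\mathrm{reg}_n\ge\rho$.

For the deviation, let $X_t^\pm$ equal $X_t$ when $s_t=\pm1$, and $x_0$ otherwise. Both processes have the $\sigma$-smooth conditional law $(\mu_t+\mathbf e_{x_0})/2$, and

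$$f(X_t^+)-f(X_t^-)=s_t\big(f(X_t)-f(x_0)\big).$$

Hence $2\,\mathrm{dev}_n\ge\rho-\sqrt n$. In both cases the bound $R\ge c\sqrt n$ absorbs the subtracted terms, leaving $R\ge c'\sqrt{nd}$. ∎

**Proof of Corollary 3.** If $v=\infty$, every dimension involved is infinite. Otherwise put $L(i)=\mathrm{sdim}_{2^{-\max\{i,1\}}}(\mathcal F)$ and $r=\lceil2\log_2B\rceil$. Telescoping and Lemma 6 give

$$\sum_{b=1}^B\log_2\frac{L(b+r)}{L(b-r)}\le2r\log_2\frac{L(B+r)}{L(1)}\le C\log^2B.$$

All terms are nonnegative, so at most $C\log^2B$ of them exceed $1$. For every other $b$, the dimensions at $\sigma_+$, $\sigma$ and $\sigma_-$ agree within a factor of two. ∎

## 5 Dominated processes and Littlestone approximation

**Proof of Theorem 4.** Condition 3 implies condition 1, since the i.i.d. process is dominated.

Vapnik and Chervonenkis (1971) show that condition 1 forces the expected logarithm of the number of labelings of $m$ i.i.d. points to be $o(m)$. If some rank were infinite, Lemma 6(a) would contradict this. So condition 1 implies condition 2.

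Assume condition 2. Fix $\gamma\in(0,1]$, and let $d$ be the rank at $\delta(\gamma/16)$. Consider experts that start from $V_1=\mathcal F$ and update as in Lemma 8, but after seeing both $X_t$ and $X'_t$, and on either point. At most $(2n+1)^d$ of them make $d$ or fewer updates.

For each $f$, the expert that updates in every round containing a clear mistake is among these, by (1). For that expert,

$$\Big|\sum_t\big(f(X_t)-f(X_t')\big)\Big|\le\Big|\sum_t\big(g_{V_t}(X_t)-g_{V_t}(X'_t)\big)\Big|+\sum_t\big(\mathbb 1_{U(V_t)}(X_t)+\mathbb 1_{U(V_t)}(X'_t)\big)+2d.$$

For a fixed expert, the first sum on the right is a martingale with bounded increments. The terms of the second have conditional mean at most $\gamma/8$. Azuma's inequality, a union bound and (2) give

$$\Pr(\Delta_n>\gamma n)\le C(2n+1)^de^{-c\gamma^2n}$$

for all large $n$, uniformly over the processes. This is summable. ∎

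Say that a class $\mathcal B$ *approximates $\mathcal F$ within $\delta$* if $\sup_{f\in\mathcal F}\inf_{g\in\mathcal B}\nu(f\ne g)\le\delta$.

**Example 12 (Approximation does not suffice).** Let $\nu$ be uniform on $[0,1]$. For each $m$, put in $\mathcal F$ all unions of at most $m$ intervals from the grid of mesh $1/m^2$. These have mass at most $1/m$, so a finite class approximates $\mathcal F$ within any $\delta>0$. But some member covers any $m$ sample points, so $\Delta_m\ge m-1$ even for i.i.d. data.

For VC classes, approximation can overestimate the dimension by a factor of order $\log(1/\sigma)$. By Lemma 6, that is the whole range of $\mathrm{sdim}_\sigma/v$.

**Proposition 13.** *For all sufficiently small $\sigma$ there are a finite class $\mathcal F$, a measure $\nu$ and an integer $D\ge1$ such that $\mathrm{dev}_n(\mathcal F,\sigma)\le C\sqrt{nD/\log(1/\sigma)}$ for all $n$, while every class approximating $\mathcal F$ within $\sigma$ has Littlestone dimension at least $cD$.*

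*Proof.* We use the tree codes of Schulman (1996). For all integers $w\ge2$ and $D$, the edges of the binary tree of depth $D$ can be labeled with $K\le2^{Cw}$ symbols so that two paths that part at depth $s$ carry equal symbols at no more than $(t-s)/w$ of the depths in $(s,t]$, for every $t>s$.

Choose $w\asymp\log(1/\sigma)$ with $K\sigma\le1/4$. Let $\nu$ be uniform on $[D]\times[K]$. Let $\mathcal F$ contain, for each path, the set of its (depth, symbol) pairs.

Sibling edges have different symbols. So $\mathcal F$ shatters a Littlestone tree of depth $D$ with distinct points along each branch. An approximating class $\mathcal B$ matches each member of $\mathcal F$ except at $D/4$ points or fewer. On a random branch, every learner therefore has regret at least $D/4$ against $\mathcal B$. The regret bound $C\sqrt{D\,\mathrm{Ldim}(\mathcal B)}$ of Alon et al. (2021) gives $\mathrm{Ldim}(\mathcal B)\ge cD$.

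Now let $\delta=\sigma_-$ and suppose $\mathrm{rk}_{\nu',\delta}(\mathcal F)=r\ge1$ for some $\nu'$. Start from $V_0=\mathcal F$. For $i<r$, let $s_i$ be the length of the longest common prefix of the paths in $V_i$. Choose a point of $S_{r-i-1}(V_i)$ and label it $1$ to obtain $V_{i+1}$. If possible, choose a *far* point, one of depth greater than $s_i+w$. The chosen points have distinct depths, since a positive label fixes the symbol at its depth.

If no far point is available, the depths in $(s_i,s_i+w]$ carry $\nu'$-mass at least $\delta$. The depths within $w$ of the chosen one then carry mass at least $\delta$. At most $(2w+1)/\delta$ depths have this property.

To count the far points, set $s_r=D$ and $I_i=(s_i,\max\{s_{i+1},s_i+w\}]$ for $i<r$. Two paths of $V_i$ part at $s_i$, and both contain the first $i$ chosen points. So at most $|I_i|/w$ of those points have depth in $I_i$. Far points chosen after the $(i+1)$st lie beyond $I_i$. Thus $I_i$ holds at most $|I_i|/w+1\le2|I_i|/w$ far points.

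These intervals cover $(s_0,D]$ and lie in $(0,D+w]$. A minimal subcover has overlap at most two. Hence

$$r\le\frac{4(D+w)}w+\frac{2w+1}\delta\le\frac{5D}w$$

for large $D$. Apply Theorem 2. ∎

## 6 Adaptive classes

Let $\mathcal X$ be countable, and let $\mathcal A_n(x_1,\ldots,x_n)$ be the nonempty class of sets audited at time $n$. We may assume it is closed under complements, since this does not change $\Delta_n$. Write $\tau_A(x,x')=\mathbb 1\{x\in A,\ x'\notin A\}$.

**Definition 14 (Branching dimension).** Consider a rooted tree with all leaves at depth $n$, with one or two children at each internal node, and with edges labeled by instances. It is *shattered* if every root-to-leaf path $x_1,\ldots,x_n$ has a set $A\in\mathcal A_n(x_1,\ldots,x_n)$ with the following property. At each branching node on the path, with left edge $x$ and right edge $x'$, we have $\tau_A(x,x')=1$ exactly when the path goes left.

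The *value* of the tree is the least number of branching nodes on a path. Let $d_n$ be the largest value of a shattered tree.

**Proof of Theorem 5.** *Necessity.* Follow a shattered tree of value $d_n$, choosing each branch by a fair coin. For the set attached to the resulting path, a left turn adds $1/2$ to the discrepancy. A right turn adds at least $0$, and other steps add $0$. So $\Delta_n\ge d_n/4$ with probability at least $1/2$, and convergence fails unless $d_n=o(n)$.

*Sufficiency.* Fix $n$. Let $h$ be a history and $\Gamma$ a list of constraints on values of $\tau_A$. Let $r(h,\Gamma)$ be the largest value of a tree that continues $h$ to length $n$ and is shattered by sets obeying $\Gamma$, or $-1$ if there is none. Extending $h$ or $\Gamma$ cannot increase $r$.

In a state with $r(h,\Gamma)\ge0$, write $x\to x'$ if appending $x$ to $h$ and the constraint $\tau_A(x,x')=1$ to $\Gamma$ leaves $r$ unchanged. In that case, appending $x'$ and the constraint $\tau_A(x,x')=0$ must decrease $r$. Otherwise the two trees could be joined at a new branching node.

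Draw ghosts and fix $A\in\mathcal A_n(X_1,\ldots,X_n)$. Follow the actual history, starting from the empty list, and in round $t$ update as follows.

- If $\tau_A(X_t,X_t')=1$ but $X_t\not\to X_t'$, record this value.
- Otherwise, if $\tau_A(X_t',X_t)=0$ but $X'_t\to X_t$, record this value.

Each update decreases $r$. The actual path and the set $A$ show that $r$ stays nonnegative, so there are at most $d_n$ updates. In every other round,

$$\mathbb 1_A(X_t)-\mathbb 1_A(X_t')=\tau_A(X_t,X_t')-\tau_A(X'_t,X_t)\le\varphi_t,$$

where $\varphi_t:=\mathbb 1\{X_t\to X'_t\}-\mathbb 1\{X'_t\to X_t\}$. Put $\varphi_t=0$ in states with $r=-1$.

Call the list of update times and types a *schedule*. For a fixed schedule, the relation $\to$ in round $t$ is determined by the past. So $\varphi_t$ is a martingale difference, by antisymmetry. There are $\sum_{i\le d_n}\binom ni2^i=e^{o(n)}$ schedules, and

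$$\Delta_n'\le2d_n+\max_{\text{schedules}}\sum_t\varphi_t.$$

Azuma's inequality and (2) give $\Pr(\Delta_n>\gamma n)\le e^{o(n)-c\gamma^2n}$, uniformly over all processes. This is summable. ∎

## 7 Discussion

Theorem 2 shows that binary search on noise, run in parallel, is essentially the strongest attack available to a smoothed adversary, whatever the class.

Three limitations remain.

1. We do not know whether the factor $\log^2(1/\sigma)$ in the scale can be removed. At the exceptional scales of Corollary 3, our bounds need not match.
2. The matching lower bound takes a supremum over base measures, as the VC theorem does. For a fixed $\nu$ we have the upper bound of Theorem 7 and the criterion of Theorem 4.
3. The learner of Section 3 is explicit, but it needs $\nu$ and is not computationally efficient.

## References

- C. Aberlé, E. Quinn and A. Saday (2026). Look buddy, it's transient, shifting like water: Learning dimensions for punctuated equilibria. arXiv:2611.39238.
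- N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor and E. Yogev (2021). Adversarial laws of large numbers and optimal regret in online classification. *STOC*.
- J.-Y. Audibert and O. Bousquet (2007). Combining PAC-Bayesian and generic chaining bounds. *JMLR* 8.
- S. Ben-David, D. Pál and S. Shalev-Shwartz (2009). Agnostic online learning. *COLT*.
- R. Bhattacharjee, G. So and S. Dasgupta (2025). Consistency of the $k_n$-nearest neighbor rule under adaptive sampling. *NeurIPS*.
- M. Blanchard and S. Kpotufe (2025). Distributionally-constrained adversaries in online learning. arXiv preprint.
- M. Blanchard, A. Shetty and A. Rakhlin (2026). Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585.
- A. Block, Y. Dagan, N. Golowich and A. Rakhlin (2022). Smoothed online learning is as easy as statistical learning. *COLT*.
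- N. Cesa-Bianchi, Y. Mansour and G. Stoltz (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- S. Dasgupta and G. So (2023). Online nearest neighbor classification. arXiv:2307.01170.
- S. Dasgupta and G. So (2024). Online consistency of the nearest neighbor rule. *NeurIPS*.
- P. Gaillard and S. Gerchinovitz (2015). A chaining algorithm for online nonparametric regression. *COLT*.
- N. Haghtalab, T. Roughgarden and A. Shetty (2020). Smoothed analysis of online and differentially private learning. *NeurIPS*.
- N. Haghtalab, T. Roughgarden and A. Shetty (2022). Smoothed analysis with adaptive adversaries. *FOCS 2021*.
- A. Rakhlin, K. Sridharan and A. Tewari (2011). Online learning: Stochastic and constrained adversaries. arXiv:1104.5070.
- A. Rakhlin, K. Sridharan and A. Tewari (2015). Sequential complexities and uniform martingale laws of large numbers. *Probability Theory and Related Fields* 161.
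- L. J. Schulman (1996). Coding for interactive communication. *IEEE Transactions on Information Theory* 42.
- G. So (2023). Online nearest neighbor classification. Research exam slides, August 28.
- M. Talagrand (1994). Sharper bounds for Gaussian and empirical processes. *Annals of Probability* 22.
- V. Vapnik and A. Chervonenkis (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications* 16.
- S. Voitovych, A. Block, A. Rakhlin and A. Shetty (2026). Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499.
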